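# Speed Limits for Small-Memory Eigensolvers that Sample Columns Obliviously

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds on the number of passes over a symmetric $n\times n$ matrix that are needed to refine an approximation of its top $k$ eigenvectors. The bounds hold for arbitrary algorithms with bounded memory that read exact entries in a data-independent, possibly random, order. They are asymptotic: the eigengap $\tau$ is small and fixed, and $n\to\infty$. The benchmark is $\log(\delta/\epsilon)/\sqrt{8\tau}$, the leading-order number of Chebyshev steps that reduce the error from $\delta$ to $\epsilon$. With $o(n^2)$ bits, no order of reading entries saves more than a factor $8$. With $n^{1+o(1)}$ bits, no order of reading columns saves more than $(\frac12+\tan 1-\sec 1)^{-1}\approx4.84$, and uniform column sampling saves at most $3$. The last two constants are attained on the random matrices used for the lower bound. The first two bounds extend to adaptively chosen column blocks when $k$ times the block width exceeds a constant depending on the gap and accuracy.

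## 1 INTRODUCTION

Stochastic eigensolvers update their iterate after seeing a small part of a symmetric matrix $\mathbf A\in\mathbb R^{n\times n}$, in the hope of saving passes over the data. Let $\mathbf U$ hold the top $k$ eigenvectors. Suppose that $\|\mathbf A\|_2\le1$ and that $\lambda_k-\lambda_{k+1}\ge\tau$. For $\mathbf X\in\mathbb R^{n\times k}$ with orthonormal columns, the error is

$$\Theta(\mathbf X)=k-\|\mathbf U^\top\mathbf X\|_F^2=\|\mathbf U-\mathbf X\mathbf X^\top\mathbf U\|_F^2 .$$

The local problem is to reach $\Theta\le\epsilon$ from a given $\mathbf X_0$ with $\Theta(\mathbf X_0)\le\delta$.

Xu, Ke and Gao (2017) study this problem when only $\mathbf A$ is available, and not a factorization of it into data samples. Their solver, SVRRG-EIGS, stores $O(nk)$ numbers and alternates full passes with uniformly sampled columns or column blocks. Their results raise two questions.

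First, their bound for single columns amounts to $O((n+\tau^{-2})\log\frac1\epsilon)$ column reads. Its constant depends on the sampling noise, which grows with $n$. If this dependence could be removed, the number of passes would be independent of the gap for large $n$. Can any solver achieve that?

Second, they argue that the order $\log\frac1\epsilon$ is already optimal, and so pursue a better constant than that of VR-PCA (Shamir, 2016). How good can the constant be?

We answer both questions in terms of

$$P_0=\frac{\log(\delta/\epsilon)}{\sqrt{8\tau}},\qquad v_*=\Big(\frac12+\tan1-\sec1\Big)^{-1}=4.840\ldots \tag{1}$$

The following statements hold for small $\tau$ and $n\to\infty$, up to an arbitrarily small relative error.

- Every solver with $o(n^2)$ bits that reads entries in a data-independent order needs $P_0/8$ passes. Hence no metric, transport, control variate or step size removes the factor $\tau^{-1/2}$.
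- With $n^{1+o(1)}$ bits, every data-independent order of columns needs $P_0/v_*$ passes, and uniform sampling needs $P_0/3$. On our hard matrices, cyclic order attains the first bound and uniform sampling attains the second.
- The bounds $P_0/8$ and $P_0/v_*$ also hold for adaptively chosen blocks of $w=o(n)$ columns, once $kw$ exceeds a constant independent of $n$.

The proof expands the eigenvectors as a sum over walks through the entries of the matrix. We show that a small-memory solver can recover the contribution of a walk only if it reads the edges of that walk in order. The constants above are the speeds at which this can be done along a random walk.

## 2 RELATED WORK

We first review lower bounds in nearby models, and then the sources of our tools.

Simchowitz et al. (2018) proved gap-dependent lower bounds for randomized eigensolvers that use matrix-vector products, and Braverman et al. (2020) treated the high-accuracy regime. Dereziński et al. (2026) and Shamir (2026) proved that positive definite systems with condition number $\kappa$ need $\Omega(\sqrt\kappa\log\frac1\epsilon)$ products. Bhattacharjee et al. (2026) and Menand and Waingarten (2026) gave lower bounds on entry queries for coarse eigenvector approximation. None of these results restricts memory. Since $n$ columns determine $\mathbf A$, they cannot force more than one pass. Lee and Sidford (2013) proved the optimality of accelerated coordinate descent under an assumption on the form of the iterates. We make no such assumption.

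Memory lower bounds are known for one-pass linear prediction (Dagan et al., 2019), for regression from fresh samples (Sharan et al., 2019), and for constant-pass learning problems such as parity (Lyu et al., 2023). In our setting the same entries return many times, in changing orders, and each entry belongs to two columns. We know of no published bound in this setting that has the Chebyshev dependence on gap and accuracy.

Cutting a computation into stages and grouping inputs by the stages that read them is standard for branching programs (Beame et al., 2001). Lemma 4.2 adapts the replication argument of Viola and Wigderson (2009) for multiparty pointer jumping. Lemma 4.3 follows the round-by-round scheme of Nisan and Wigderson (1993), with a high-moment estimate in the spirit of memory-sample lower bounds. The connection between Chebyshev polynomials and walks without backtracking is classical (see Sodin, 2007). Rossetti et al. (2024) analyzed particular message passing algorithms with random and round-robin partial updates. The recursion that produces $v_*$ is known from carousel storage systems (Park et al., 2003; Vlasiou et al., 2004). Our contribution is to show that such walks govern all small-memory oblivious eigensolvers.

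## 3 PRELIMINARIES

Throughout, $k\ge1$, $0<2\epsilon\le\delta\le\frac12$, and $\tau$ is small. These parameters stay fixed as $n\to\infty$. Limits of random quantities are in probability, and $\langle\cdot,\cdot\rangle$ is the trace inner product. All lemmas are proved in the supplementary material.

### 3.1 SOLVERS WITH BOUNDED MEMORY

A *solver with $S$ bits* proceeds in steps. Each step reads a *part* of $\mathbf A$, which is a set of $o(n^2)$ exact entries. It then replaces the $S$-bit state by an arbitrary measurable function of the old state and the values read. The output is a function of the final state. All rules may depend, free of charge, on the step number, the parameters, $\mathbf X_0$ and a random seed.

The solver makes $P$ *passes* if it reads at most $Pn^2$ entries, counted with repetition. It is *oblivious* if the sequence of parts depends only on the seed. It is a *column solver* if each part consists of whole columns. In *uniform order*, the parts are independent, uniformly random single columns. In *cyclic order*, they are the columns $1,\dots,n$, repeated. SVRRG-EIGS with column sampling and $O(\log n)$-bit arithmetic is an oblivious column solver with $O(nk\log n)$ bits.

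For comparison, suppose a number $\chi\in[\lambda_{k+1},\lambda_k-\tau]$ is known. Applying the Chebyshev polynomial $T_p(\mathbf A+(1-\chi)\mathbf I)$ to $\mathbf X_0$ gives

$$\Theta\le 2\delta/T_p(1+\tau)^2\le8\delta e^{-2p\operatorname{arccosh}(1+\tau)} .$$

Thus $(1+o(1))P_0$ products suffice as $\tau\to0$ and $\epsilon/\delta\to0$. A pass over the columns $\mathbf a_i$ supplies two products, because $\mathbf A^2\mathbf X=\sum_i\mathbf a_i(\mathbf a_i^\top\mathbf X)$.

### 3.2 THE HARD MATRICES

Let $d=n-k$. Let $\mathbf W$ be a symmetric $d\times d$ matrix whose entries on and above the diagonal are independent centered Gaussians. The variance is $1/d$ off the diagonal and $2/d$ on it. Fix deterministic matrices $\mathbf B\in\{\pm d^{-1/2}\}^{d\times k}$ with $\mathbf B^\top\mathbf B\to\mathbf I$. Define $\rho\in(0,1)$, $\mu$, $\nu$ and $\mathbf Z$ by

$$\mu=\rho+\frac1\rho=\frac2{1-\tau-\tau^2},\qquad \nu=\sum_{\ell\ge0}\rho^{2\ell+2},\qquad \mathbf Z=(\mu\mathbf I-\mathbf W)^{-1}\mathbf B .$$

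Then $\log\rho^{-2}\sim\sqrt{8\tau}$ as $\tau\to0$. The semicircle law, convergence of the extreme eigenvalues and orthogonal invariance (Anderson et al., 2010) give

$$\|\mathbf W\|_2\to2,\qquad \mathbf B^\top(\mu\mathbf I\pm\mathbf W)^{-1}\mathbf B\to\rho\mathbf I,\qquad \mathbf Z^\top\mathbf Z\to\nu\mathbf I. \tag{2}$$

Put $\delta'=(1-\tau)\delta$, $\theta^2=\delta'/((k-\delta')\nu)$ and $c^2=1/(1+\theta^2\nu)$. Then $c^2\theta^2k\nu=\delta'$, and $\theta\le1$ for small $\tau$. The hard instance is

$$\mathbf A=\frac1{\mu(1+\tau/2)}\begin{pmatrix}(\mu-\theta^2\rho)\mathbf I&\theta\mathbf B^\top\\ \theta\mathbf B&\mathbf W\end{pmatrix},\qquad \mathbf X_0=\begin{pmatrix}\mathbf I\\ \mathbf 0\end{pmatrix}. \tag{3}$$

Only $\mathbf W$ is unknown to the solver.

**Lemma 3.1.** *With probability tending to one, $\|\mathbf A\|_2\le1$, $\lambda_k-\lambda_{k+1}\ge\tau$ and $\Theta(\mathbf X_0)\le\delta$. The top eigenspace has an orthonormal basis $\mathbf U$ with $\big\|\mathbf U-c\binom{\mathbf I}{\theta\mathbf Z}\big\|_F\to0$.*

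We use two standard Gaussian facts (Vershynin, 2018). If a centered Gaussian vector has covariance at most $\sigma^2\mathbf I$ and $f$ is 1-Lipschitz, then

$$\operatorname{Var}f\le\sigma^2,\qquad \Pr[f>\mathbb Ef+t]\le e^{-t^2/(2\sigma^2)}. \tag{4}$$

If $\mathbf G$ is a centered Gaussian $d\times m$ matrix with $m\le d$, whose vector of entries has covariance at most $\mathbf I/d$, then

$$\mathbb E\|\mathbf G\|_2\le2. \tag{5}$$

For covariance exactly $\mathbf I/d$, this is the usual bound $(\sqrt d+\sqrt m)/\sqrt d$. The general case follows by adding an independent Gaussian matrix and applying Jensen's inequality.

## 4 HIDDEN WALKS

We begin with a general bound for approximating $\mathbf Z$. A *protocol* with $r$ stages is given by fixed symmetric sets $E_1,\dots,E_r\subseteq[d]^2$. Stage $j$ writes an $S$-bit message, which is a function of the earlier messages and the entries of $\mathbf W$ in $E_j$. The output $\hat{\mathbf Z}$ is a function of all the messages. In a *column protocol*, $E_j$ consists of all pairs that meet a set $C_j\subseteq[d]$.

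A *walk* of length $\ell$ is a sequence $(i_0,\dots,i_\ell)\in[d]^{\ell+1}$. A *random walk* is a uniformly chosen such sequence. The *pattern* of a pair is the set of stages that read it, so the $a$-th edge of a walk has pattern

$$\omega_a=\{j:(i_a,i_{a-1})\in E_j\}.$$

The earliest times at which the edges can be crossed in order are

$$j_0=1,\qquad j_a=\min\{j\in\omega_a:j\ge j_{a-1}\}, \tag{6}$$

where $\min\emptyset=\infty$. A sequence of patterns, or a walk that has them, is *blocked* if $j_\ell>r$. It is *strongly blocked* if it has a blocked subsequence whose patterns are pairwise disjoint. Both properties persist when a walk is extended.

To treat walks as matrix products, we group them. A *word* of length $\ell$ consists of disjoint sets $I_0,\dots,I_\ell\subseteq[d]$ and sets $F_a\subseteq I_a\times I_{a-1}$.

- Its *walks* are those with $i_0\in I_0$ and $(i_a,i_{a-1})\in F_a$ for all $a$.
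- Its *letters* $\mathbf Y_a$ are obtained from $\mathbf W$ by zeroing the entries outside $F_a$. They are independent and have independent entries.
- Its *value* is $\rho^{\ell+1}\mathbf Y_\ell\cdots\mathbf Y_1\mathbf B_0$, where $\mathbf B_0$ is $\mathbf B$ with the rows outside $I_0$ zeroed.
- Its *weight* is $\rho^{2\ell+2}$ times the fraction of walks of length $\ell$ that belong to it.

In the next three lemmas, $\eta$ may depend on $\rho$ and the constants listed, but not on $k$. The threshold for $d$ may depend on $k$ and on the sequence $S=S(d)$. It is uniform over words and protocols.

**Lemma 4.1.** *Fix $N\ge1$, $\Lambda\ge3$ and $\zeta>0$. Take at most $N$ words of length at most $N$, no two sharing a walk, with total value $\boldsymbol\Sigma$ and total weight $h$. Let $\mathcal G$ be the event that $\|\mathbf W\|_2\le1+\mu/2$ and all letters have norm at most $\Lambda$. Then $\Pr[\mathcal G]\to1$, and there is $\eta>0$ such that, for large $d$,*

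$$\Pr\big[\mathcal G,\ \|\mathbf Z-\boldsymbol\Sigma\|_F^2>k(\nu-h+\zeta)\big]\le e^{-\eta dk}.$$

Thus a word accounts for a share of $\mathbf Z$ given by its weight. A protocol cannot correlate with a blocked word.

**Lemma 4.2.** *Fix $r,\ell\ge1$, $\Lambda\ge3$ and $\zeta>0$, and let $S\le d^{1+o(1)}$. Take a word in which every pair of $F_a$ has pattern $\omega_a$, where $\omega_1,\dots,\omega_\ell$ is blocked. There is $\eta>0$ such that, for large $d$, every function $\mathbf V$ of the messages with $\|\mathbf V\|_F^2\le k$ satisfies*

$$\Pr\Big[\max_a\|\mathbf Y_a\|_2\le\Lambda,\ \langle\mathbf V,\mathbf Y_\ell\cdots\mathbf Y_1\mathbf B_0\rangle\ge\zeta k\Big]\le e^{-\eta dk}.$$

**Lemma 4.3.** *If the patterns are strongly blocked, the conclusion of Lemma 4.2 holds whenever $S=o(d^2)$.*

Lemma 4.2 allows one stage to see several letters. The sharp constants need this, because one column contains two consecutive edges of a walk.

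We now combine the lemmas. Let *hidden* mean blocked when we assume $S\le d^{1+o(1)}$, and strongly blocked when we assume only $S=o(d^2)$. Suppose that a random walk of length $\ell_0$ is hidden with probability at least $\varphi$, and fix $\zeta\in(0,1)$.

Split $[d]$ into $q$ nearly equal color classes. For each $\ell\in[\ell_0,\ell_1]$, each sequence of $\ell+1$ distinct colors and each hidden pattern sequence, form one word. Its sets $I_a$ are the color classes, and $F_a$ contains the pairs in $I_a\times I_{a-1}$ with pattern $\omega_a$. These words share no walk, and their number is bounded independently of $d$ and $k$. A random walk repeats a color with probability $O(\ell_1^2/q)$. Choosing $\ell_1$ and then $q$ large gives total weight

$$h\ge\varphi\nu\rho^{2\ell_0}-\zeta .$$

Take $\Lambda=2^r\mu$. Let $\mathcal G_0$ be the event that $\|\mathbf W\|_2\le1+\mu/2$ and $\big|\|\mathbf Z\|_F^2-k\nu\big|\le k\zeta$. It does not depend on the protocol, and $\Pr[\mathcal G_0]\to1$ by (2).

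For a column protocol, $\mathcal G_0$ implies $\mathcal G$. Indeed, group the indices $i$ according to $\{j:i\in C_j\}$. Each letter then becomes an array of at most $2^r\times2^r$ blocks, each of norm at most $\|\mathbf W\|_2$.

Work on $\mathcal G_0\cap\mathcal G$. If $\|\hat{\mathbf Z}\|_F>2\sqrt{k(\nu+1)}$, the squared error exceeds $k\nu$. Otherwise apply Lemma 4.2 or 4.3 to every word, with a sufficiently small threshold. Take $\mathbf V=\hat{\mathbf Z}/(2\sqrt{\nu+1})$, defined as zero in the excluded case. Together with Lemma 4.1, this shows that, outside an event of probability $e^{-\eta dk}$,

$$\langle\hat{\mathbf Z},\boldsymbol\Sigma\rangle\le\zeta k,\qquad \|\mathbf Z-\boldsymbol\Sigma\|_F^2\le k(\nu-h+\zeta).$$

Expanding $\|\mathbf Z-\hat{\mathbf Z}-\boldsymbol\Sigma\|_F^2\ge0$ now gives

$$\|\hat{\mathbf Z}-\mathbf Z\|_F^2\ge\|\mathbf Z\|_F^2-\|\mathbf Z-\boldsymbol\Sigma\|_F^2-2\langle\hat{\mathbf Z},\boldsymbol\Sigma\rangle\ge k(h-4\zeta).$$

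Since $\zeta$ was arbitrary, we have proved the following.

**Proposition 4.4.** *Fix $r$, $\ell_0$, $\varphi$ and $\psi<\varphi\rho^{2\ell_0}$. Consider protocols for which a random walk of length $\ell_0$ is hidden with probability at least $\varphi$. Uniformly over them,*

$$\Pr\big[\|\hat{\mathbf Z}-\mathbf Z\|_F^2\le\psi k\nu\big]\to0 .$$

*For column protocols and large $d$, the intersection of this event with $\mathcal G_0$ has probability at most $e^{-\eta dk}$, where $\eta>0$ does not depend on $k$.*

## 5 LOWER BOUNDS FOR EIGENSOLVERS

We now specialize Proposition 4.4 to solvers. Take an oblivious solver with an integer number $P$ of passes, and fix its seed. For an integer $R$, cut the run into $r=PR$ stages, each reading at most $(1+o(1))n^2/R$ entries. The states at the ends of the stages are the messages of a protocol. It remains to determine how long a walk must be before it is hidden.

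### 5.1 THE SPEED OF A READING ORDER

Suppose that columns are read. The $a$-th edge of a walk can be crossed when either column $i_{a-1}$ or column $i_a$ arrives. Let $t_a$ be its crossing time, measured in passes, and let $\xi_a$ be the wait for column $i_a$ after time $t_{a-1}$. This leads to

$$t_{-1}=t_0=0,\qquad t_a=\min\{t_{a-2}+\xi_{a-1},\ t_{a-1}+\xi_a\}. \tag{7}$$

The waits are asymptotically uniform on $[0,1]$ in cyclic order and exponential in uniform order.

**Lemma 5.1.** *Let the $\xi_a$ be independent. If they are uniform on $[0,1]$, then $t_\ell/\ell\to1/v_*$ almost surely. If they are exponential with mean one, then $t_\ell/\ell\to1/3$ almost surely.*

In $x$ passes, any order reads at most a fraction $x$ of the columns. Its waits therefore dominate the uniform ones. Since (7) is monotone, cyclic order is the fastest. The next lemma makes this precise.

**Lemma 5.2.** *Fix $\iota,\zeta\in(0,1)$. For every sufficiently large integer $P$ there is $R$ such that, for large $n$, a random walk has each property below with probability at least $1-\zeta$.*

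1. *For any order of entries, a walk of length $\lceil(1+\iota)8P\rceil$ is strongly blocked.*
2. *A walk of length $\lceil(1+\iota)vP\rceil$ is blocked. Here $v=v_*$ for any order of columns, and $v=3$ for uniform order.*
3. *A walk of length $\lfloor(1-\iota)vP\rfloor$ is not blocked, and no stage reads two of its columns. Here $v=v_*$ for cyclic order, and $v=3$ for uniform order.*

*For uniform order, a set of seeds of probability $o(1)$ is excluded.*

### 5.2 THEORETICAL ANALYSIS

Let $v\in\{8,v_*,3\}$ be the relevant speed, let $\iota\in(0,1)$, and put $P=\lceil(1-\iota)P_0/v\rceil$. Since $\delta/\epsilon\ge2$, we have $P\to\infty$ as $\tau\to0$, uniformly in $\delta$ and $\epsilon$.

Apply Lemma 5.2 with $\iota/2$ in place of $\iota$. For small $\tau$, walks of some length $\ell_0\le(1-\iota/2)P_0+O(1)$ are hidden with probability at least $\varphi=2^{-\iota/6}$. Using $\log\rho^{-2}\sim\sqrt{8\tau}$, and decreasing $\tau$ in terms of $\iota$ only, we get

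$$\varphi\rho^{2\ell_0}\ge2^{-\iota/6}(\epsilon/\delta)^{1-\iota/3}\ge2^{\iota/6}\epsilon/\delta>\epsilon/\delta'.$$

Choose $\psi$ strictly between $\epsilon/\delta'$ and $\varphi\rho^{2\ell_0}$.

Suppose that the solver outputs $\mathbf X$ with $\Theta(\mathbf X)\le\epsilon$. Let $\mathbf X_2$ be its last $d$ rows, and put $\mathbf C=\mathbf X^\top\mathbf U$. Lemma 3.1 gives

$$\Big\|\frac{\mathbf X_2\mathbf C}{c\theta}-\mathbf Z\Big\|_F^2\le\frac{\epsilon+o(1)}{c^2\theta^2}=k\nu\,\frac{\epsilon+o(1)}{\delta'} .$$

Round $\mathbf C$ to a sufficiently fine net of the $k\times k$ matrices of norm at most one. The size of this net does not depend on $n$. Each net point defines a protocol output, and on success one of these outputs has squared error at most $\psi k\nu$. By Proposition 4.4 and a union bound, this has vanishing probability. The bound is uniform over the seeds not excluded, so we may average over the seed.

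Next, let the solver use its state to choose among $n/w$ fixed column blocks of equal width $w=o(n)$. For a fixed seed, call the list of the sets of blocks read in the $r$ stages the *trace*. There are at most $2^{rn/w}$ traces.

Each trace defines a column protocol. Its stages simulate the solver, and write a default message if a block outside the prescribed set is requested. On inputs that produce this trace, the simulation is exact. Lemma 5.2 applies to every trace, and $\mathcal G_0$ is common to all of them. The success probability is therefore at most

$$o(1)+O(1)\cdot2^{rn/w}e^{-\eta dk}.$$

This vanishes if $kw\ge r/\eta$, and neither $r$ nor $\eta$ depends on $k$. We have obtained the main theorem.

**Theorem 5.3.** *For every $\iota\in(0,1)$ there is $\tau_0>0$ with the following property. Fix $\tau\in(0,\tau_0]$, $k\ge1$ and $0<2\epsilon\le\delta\le\frac12$. On instance (3), a solver that makes at most $(1-\iota)P_0/v$ passes reaches $\Theta\le\epsilon$ with probability tending to zero as $n\to\infty$, in each of these cases:*

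| Case | Solver | Memory in bits | $v$ |
|---|---|---|---|
| (i) | oblivious, arbitrary parts | $o(n^2)$ | $8$ |
| (ii) | oblivious column solver | $n^{1+o(1)}$ | $v_*$ |
| (iii) | columns in uniform order | $n^{1+o(1)}$ | $3$ |

*Moreover, there is $w_0=w_0(\iota,\tau,\delta,\epsilon)$ such that (i) and (ii) also hold for solvers that choose adaptively among $n/w$ fixed column blocks of width $w=o(n)$, provided $kw\ge w_0$.*

By Lemma 3.1 and averaging, each such solver fails with probability tending to one on some fixed admissible inputs.

Case (ii) covers SVRRG-EIGS. It rules out $O((n+f(\tau))\log\frac1\epsilon)$ column reads with an absolute constant, for every function $f$. There is no conflict with the bound of Xu, Ke and Gao, because their noise parameter $\tilde\beta$ is of order $n$ for single columns of (3). The theorem shows that this hidden dependence cannot be dropped, even by changing the update rule.

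## 6 ATTAINING THE BOUNDS

We show that the constants in (ii) and (iii) are exact for instance (3). Take cyclic order with $v=v_*$, or uniform order with $v=3$. Set

$$P=\lfloor(1+\iota)P_0/v\rfloor,\qquad \ell=\lfloor(1-\iota/4)vP\rfloor,\qquad \zeta=(1-2^{-\iota/3})\frac{\epsilon}{4\delta}.$$

Then $\ell\ge(1+\iota/2)P_0-O(1)$, so $\rho^{2\ell}\le2^{-\iota/3}\epsilon/\delta$ for small $\tau$. Choose the stages by Lemma 5.2(3), with $\iota/4$ in place of $\iota$. Use enough colors that a random walk of length $\ell$ repeats one with probability at most $\zeta$.

A *class* is the set of indices with a given color and a given set of stages that read their columns. The classes are determined by the seed. A *route* is a word of length at most $\ell$ with the following properties:

- Its sets $I_a$ are classes with distinct colors, and $F_a=I_a\times I_{a-1}$.
- It is not blocked, and no stage reads two of its classes.

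Every prefix of a route is a route. Hence the routes have total weight

$$h\ge(1-2\zeta)(1-\rho^{2\ell})\nu .$$

**Algorithm 1** ROUTE-EIGS

1. For each route, set $\mathbf H_0=\mathbf B_0$ and $f=0$.
2. In each stage, process all unfinished routes simultaneously. Ignore repeated reads of a column within the stage.
   - If class $I_f$ is read, accumulate $\mathbf H_{f+1}=\mathbf Y_{f+1}\mathbf H_f$ column by column. Increase $f$ by one at the end of the stage.
   - If class $I_{f+1}$ is read, use each of its columns to compute the corresponding row of $\mathbf H_{f+1}=\mathbf Y_{f+1}\mathbf H_f$. If the route continues, immediately add this row's contribution to $\mathbf H_{f+2}=\mathbf Y_{f+2}\mathbf H_{f+1}$. At the end of the stage, advance $f$ to the last completed index.
3. Let $\hat{\mathbf Z}$ be the sum of the values of the routes. Output an orthonormal basis for the range of $\binom{\mathbf I}{\theta\hat{\mathbf Z}}$.

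A stage reads at most one class of each route, so the algorithm crosses its edges exactly at the times (6). Every route is therefore completed. By Lemma 4.1, with probability tending to one,

$$\|\hat{\mathbf Z}-\mathbf Z\|_F^2\le k\nu(\rho^{2\ell}+3\zeta).$$

Lemma 3.1 then gives $\Theta\le\delta'(\rho^{2\ell}+3\zeta)+o(1)<\epsilon$.

The number of stored $d\times k$ arrays does not depend on $n$. When $\|\mathbf W\|_2\le\mu$, all stored numbers are bounded, and rounding each operation to a multiple of $n^{-3}$ changes $\hat{\mathbf Z}$ by $o(1)$. This proves the following.

**Theorem 6.1.** *Fix $\iota\in(0,1)$, $k\ge1$ and $0<2\epsilon\le\delta\le\frac12$, and let $\tau$ be sufficiently small. On instance (3), Algorithm 1 reaches $\Theta\le\epsilon$ with probability tending to one. It makes at most $(1+\iota)P_0/v_*$ passes in cyclic order, and at most $(1+\iota)P_0/3$ in uniform order. It uses $O(n\log n)$ bits, with a constant depending on the fixed parameters.*

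Algorithm 1 is tuned to (3), and its constants for memory and arithmetic are very large. Its purpose is to establish sharpness.

## 7 CONCLUSION

For large dense matrices and subquadratic memory, data-independent sampling improves on the worst-case pass count of Chebyshev iteration by at most a constant factor. For columns and near-linear memory, we determined the best factor on a Gaussian family. It is $v_*\approx4.84$ over all data-independent orders, and $3$ for uniform sampling.

Three questions remain. The worst-case factor for such column solvers lies between $2$, from Section 3.1, and $v_*$, and we have not determined it. Our adaptive bound needs $kw$ to be large, so it does not cover greedy selection of single columns for small $k$. Finally, the results require $n$ to be very large in terms of the gap and accuracy, and they do not cover gaps that are polynomially small in $n$.

## SUPPLEMENTARY MATERIAL

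### A.1 PROOF OF LEMMA 3.1

Let $\mathbf M=\mu(1+\tau/2)\mathbf A$ and $\mathbf F=c\binom{\mathbf I}{\theta\mathbf Z}$. By (2),

$$\mathbf F^\top\mathbf F\to\mathbf I,\qquad (\mathbf M-\mu\mathbf I)\mathbf F=c\binom{\theta^2(\mathbf B^\top\mathbf Z-\rho\mathbf I)}{\mathbf 0}\to\mathbf 0 .$$

Hence $k$ eigenvalues of $\mathbf M$ tend to $\mu$. By interlacing, the others are at most $2+o(1)$. The component of $\mathbf F$ outside the top eigenspace therefore vanishes, which gives the basis $\mathbf U$.

It follows that $\Theta(\mathbf X_0)\to c^2\theta^2k\nu=\delta'<\delta$. The gap of $\mathbf A$ is at least $(\tau+\tau^2)/(1+\tau/2)-o(1)>\tau$.

Finally, the Schur complement of $\mu\mathbf I+\mathbf W\succ0$ in $\mu\mathbf I+\mathbf M$ tends to $2(\mu-\theta^2\rho)\mathbf I\succ0$. Thus $\mathbf M\succ-\mu\mathbf I$, and $\|\mathbf A\|_2<1$ with probability tending to one. ∎

### A.2 PROOF OF LEMMA 4.1

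Equations (2), (4) and (5) give $\Pr[\mathcal G]\to1$.

Call a walk with distinct vertices a *path*. The *term* of a path is the $d\times k$ matrix whose only nonzero row is row $i_\ell$, equal to

$$W_{i_\ell i_{\ell-1}}\cdots W_{i_1i_0}\,\mathbf B_{i_0,\cdot}.$$

Its expected squared norm is $kd^{-\ell-1}$. Distinct paths with the same last vertex have different edge sets, so all terms are orthogonal in $L^2$. Let $\mathbf T_\ell$ be the sum of the terms of length $\ell$. Then $\mathbf T_0=\mathbf B$, and we put $\mathbf T_{-1}=\mathbf 0$. We claim that

$$\mathbb E\|\mathbf W\mathbf T_\ell-\mathbf T_{\ell+1}-\mathbf T_{\ell-1}\|_F^2=O_\ell(k/d). \tag{8}$$

Consider one entry in row $i$ of $\mathbf W\mathbf T_\ell$. It is a sum over paths extended by the vertex $i$. There are three cases.

- The paths that avoid $i$ give $\mathbf T_{\ell+1}$.
- The paths with $i_{\ell-1}=i$ give the terms of $\mathbf T_{\ell-1}$, with the term of each path $p$ multiplied by $\sum_{j\notin p}W_{ij}^2$. After subtracting $\mathbf T_{\ell-1}$, the summands remain orthogonal by sign symmetry. There are at most $d^{\ell-1}$ of them, each with second moment $O_\ell(d^{-\ell-1})$.
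- The other paths that contain $i$ give $O_\ell(d^\ell)$ products of $\ell+1$ distinct entries of $\mathbf W$, one of which may be diagonal. Each summand has second moment at most $2d^{-\ell-2}$, and each set of entries occurs $O_\ell(1)$ times.

Each entry of the difference in (8) thus has second moment $O_\ell(d^{-2})$, which proves the claim.

For $m\ge N$, put $\mathbf Z_m=\sum_{\ell\le m}\rho^{\ell+1}\mathbf T_\ell$. By (8) and $\mu=\rho+1/\rho$,

$$(\mu\mathbf I-\mathbf W)\mathbf Z_m=\mathbf B+\rho^{m+2}\mathbf T_m-\rho^{m+1}\mathbf T_{m+1}+o(1)\quad\text{in }L^2 .$$

On $\mathcal G$, the inverse of $\mu\mathbf I-\mathbf W$ has norm at most $2/(\mu-2)$. Also, $\boldsymbol\Sigma$ is a subsum of $\mathbf Z_m$, so orthogonality gives $\mathbb E\|\mathbf Z_m-\boldsymbol\Sigma\|_F^2\le k(\nu-h)$. Letting $d\to\infty$ and then $m\to\infty$ yields, uniformly over the words,

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\mathbf Z-\boldsymbol\Sigma\|_F^2\big]\le k(\nu-h)+o(1).$$

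On $\mathcal G$, the function $\|\mathbf Z-\boldsymbol\Sigma\|_F$ is Lipschitz in $\mathbf W$ for the Frobenius norm. This follows from the resolvent identity and from telescoping each product of letters. Since $\|\mathbf B\|_2\le2$, the Lipschitz constant depends only on $\rho$, $N$ and $\Lambda$.

Extend this function to a function $f$ on all symmetric matrices with the same Lipschitz constant. By (4), $\operatorname{Var}f=O(1/d)$, so $\mathbb Ef\le\sqrt{k(\nu-h)}+o(1)$. The tail bound in (4), with $t$ a small constant times $\sqrt k$, completes the proof. ∎

### A.3 PROOF OF LEMMA 4.2

Condition on all entries of $\mathbf W$ that do not occur in the letters. Merge the stages $j$ with $j_{a-1}\le j<j_a$ into one player $a$. These stages do not see $\mathbf Y_a$. Because the word is blocked, every stage belongs to some player.

It suffices to prove the following claim. We then apply it with $m=k$, $s=\max\{1,rS/(dk)\}$, $\mathbf H=\mathbf B_0/2$ and threshold $\zeta/2$.

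*Claim.* For each $\ell,\Lambda,\zeta$ there are $\eta>0$ and $C\ge1$ with the following property. Let $\mathbf Y_1,\dots,\mathbf Y_\ell$ be independent $d\times d$ matrices with independent centered Gaussian entries of variance at most $1/d$. Fix $\mathbf H\in\mathbb R^{d\times m}$ with $\|\mathbf H\|_2\le1$. Players $1,\dots,\ell$ speak in order. Player $a$ sees the earlier messages and all matrices except $\mathbf Y_a$, and writes $sdm$ bits, where $s\ge1$. The output $\mathbf V$ is a function of the messages, with $\|\mathbf V\|_F^2\le m$. If $m(Cs)^\ell\le d$, then the success event

$$\max_a\|\mathbf Y_a\|_2\le\Lambda,\qquad \langle\mathbf V,\mathbf Y_\ell\cdots\mathbf Y_1\mathbf H\rangle\ge\zeta m$$

has probability $p\le e^{-\eta dm}$.

We use induction on $\ell$. For $\ell=1$, the output is fixed. The inner product is Gaussian with variance at most $\|\mathbf V\mathbf H^\top\|_F^2/d\le m/d$, so $p\le e^{-\zeta^2dm/2}$.

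Let $\ell\ge2$. For each possible first message $x$, let $p_x(\mathbf Y_2,\dots,\mathbf Y_\ell)$ be the success probability over $\mathbf Y_1$ when that message is forced to be $x$. The actual first message does not depend on $\mathbf Y_1$. Jensen's inequality therefore gives, for every integer $K\ge1$,

$$p^K\le\sum_x\mathbb E\,p_x^K. \tag{9}$$

The expectation in (9) is the probability that $K$ runs all succeed. These runs share $x$ and $\mathbf Y_2,\dots,\mathbf Y_\ell$, and use independent copies $\mathbf Y_1^{(i)}$ of the first matrix. Let $\mathbf V'$ be the concatenation of their outputs, and put

$$\mathbf G=\big[\mathbf Y_1^{(1)}\mathbf H,\dots,\mathbf Y_1^{(K)}\mathbf H\big].$$

The covariance of $\mathbf G$ is at most $\mathbf I/d$. Let $D$ be the Frobenius distance from $\mathbf G$ to the spectral norm ball of radius $3$. It is 1-Lipschitz in $\mathbf G$, and $D\le\sqrt{Km}\,(\|\mathbf G\|_2-3)_+$. If $Km\le d$, then (4) and (5) give $\mathbb ED\le\sqrt{Km}\,e^{-d/2}$.

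Put $\zeta'=\zeta/(4\Lambda^{\ell-1})$. Once $e^{-d/2}\le\zeta'$, another application of (4) gives

$$\Pr\big[D>2\zeta'\sqrt{Km}\big]\le e^{-\zeta'^2dKm/2}.$$

Condition on copies for which $D\le2\zeta'\sqrt{Km}$, and let $3\mathbf H'$ be the point of the ball nearest to $\mathbf G$. If all runs succeed, then

$$\langle\mathbf V',\mathbf Y_\ell\cdots\mathbf Y_2\mathbf H'\rangle\ge\tfrac13\big(\zeta-2\zeta'\Lambda^{\ell-1}\big)Km=\zeta Km/6 .$$

The parallel runs form an instance of the claim with $\ell-1$ players, width $Km$ and the same $s$. Let $\eta',C'$ be its constants for the threshold $\zeta/6$, and put $\eta''=\min\{1,\eta',\zeta'^2/2\}$. Then (9) gives

$$p^K\le2^{sdm+1}e^{-\eta''dKm}.$$

Taking $K=\lceil4s/\eta''\rceil$ yields $p\le e^{-\eta''dm/2}$. We needed $Km(C's)^{\ell-1}\le d$ and $e^{-d/2}\le\zeta'$. Both follow from $m(Cs)^\ell\le d$ when $C$ is large enough. ∎

### A.4 PROOF OF LEMMA 4.3

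Choose a blocked subsequence with disjoint patterns, and condition on all entries outside its letters. We may assume that the other letters have norm at most $\Lambda$. Rename the selected letters $\mathbf Y_1,\dots,\mathbf Y_b$, and let $j_a$ be their crossing times (6).

After rescaling $\zeta$, the product in question is $\mathbf H_b$, where

$$\mathbf H_a=\Lambda^{-1}\mathbf 1[\|\mathbf Y_a\|_2\le\Lambda]\,\mathbf D_a\mathbf Y_a\mathbf H_{a-1}.$$

Here $\mathbf H_0$ and the $\mathbf D_a$ are fixed and have norm at most one. Thus $\|\mathbf H_a\|_2\le1$.

Let $\Pi_a$ be the messages of the stages before $j_a$. Then $\Pi_b$ contains all the messages. We prove by induction on $a$ that, for every $\zeta>0$, there is $\eta>0$ independent of $k$ such that, for large $d$,

$$\Pr[\langle\mathbf V,\mathbf H_a\rangle\ge\zeta k]\le e^{-\eta dk}\quad\text{for all }\mathbf V=\mathbf V(\Pi_a)\text{ with }\|\mathbf V\|_F^2\le k. \tag{10}$$

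For $a=1$, $\Pi_1$ is independent of $\mathbf Y_1$, and (10) is a Gaussian tail bound.

Let $a\ge2$, and let $\eta'$ be the constant for level $a-1$ and threshold $\zeta/4$. Call a value $\pi$ of $\Pi_{a-1}$ *good* if $\Pr[\pi]\ge2^{-rS}e^{-dk}$ and

$$\Pr\big[\langle\mathbf V',\mathbf H_{a-1}\rangle\ge\zeta k/4\mid\pi\big]\le e^{-\eta'dk/2}\quad\text{for every fixed }\mathbf V'\text{ with }\|\mathbf V'\|_F^2\le k. \tag{11}$$

Choose a violating $\mathbf V'$ for each $\pi$ that has one, and apply the induction hypothesis. It follows that $\Pi_{a-1}$ is good except with probability $e^{-dk}+e^{-\eta'dk/2}$.

Fix a good $\pi$. Each stage sees at most one selected letter. The event $\Pi_{a-1}=\pi$ is therefore a product set, and the letters remain independent given $\pi$. The stages $j$ with $j_{a-1}\le j<j_a$ do not see $\mathbf Y_a$. Hence the pair

$$(\mathbf Q,\mathbf H)=(\mathbf D_a^\top\mathbf V,\mathbf H_{a-1})$$

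is conditionally independent of $\mathbf Y_a$. Using the conditional law of this pair, define

$$\Phi(\mathbf Y)=\mathbf 1[\|\mathbf Y\|_2\le\Lambda]\ \Pr[\langle\mathbf Q,\mathbf Y\mathbf H\rangle\ge\Lambda\zeta k].$$

For $K=\lfloor\eta'd/(8k)\rfloor$, Jensen's inequality gives

$$\Pr[\langle\mathbf V,\mathbf H_a\rangle\ge\zeta k\mid\pi]\le\big(\mathbb E\,\Phi(\mathbf Y)^K/\Pr[\pi]\big)^{1/K}, \tag{12}$$

where $\mathbf Y$ has the unconditioned law of $\mathbf Y_a$.

To bound this moment, take independent copies $(\mathbf Q^{(i)},\mathbf H^{(i)})$ for $i\le K$. Let $\mathbf P_i$ project onto the span of the columns of $\mathbf H^{(1)},\dots,\mathbf H^{(i-1)}$. The $d\times k$ matrices with columns in this span form a space of dimension at most $Kk^2$. Applying (11) on a $\frac12$-net of its sphere gives, conditionally on the earlier copies,

$$\Pr\big[\|\mathbf P_i\mathbf H^{(i)}\|_F\ge\zeta\sqrt k/2\big]\le5^{Kk^2}e^{-\eta'dk/2}\le e^{-\eta'dk/4}.$$

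Let $J$ be the set of indices for which this event does not occur. Then $|J|\ge K/2$, except with probability $2^Ke^{-\eta'dkK/8}$.

Suppose that $\|\mathbf Y\|_2\le\Lambda$ and that all $K$ copies satisfy the inequality in the definition of $\Phi$. Then

$$\sum_{i\in J}\big\langle\mathbf Q^{(i)},\mathbf Y(\mathbf I-\mathbf P_i)\mathbf H^{(i)}\big\rangle\ge|J|\zeta k/2 .$$

The matrices $(\mathbf I-\mathbf P_i)\mathbf H^{(i)}$ have mutually orthogonal column spaces and norm at most one. Given the copies, the left side is therefore a centered Gaussian with variance at most $|J|k/d$. Thus

$$\mathbb E\,\Phi(\mathbf Y)^K\le2^Ke^{-\eta'dkK/8}+e^{-\zeta^2dkK/16}.$$

Finally, $S=o(d^2)$ implies $\Pr[\pi]^{-1/K}=e^{o(d)}$. Substituting these bounds into (12) proves (10). ∎

### A.5 PROOF OF LEMMA 5.1

Put $x_a=t_{a-1}+\xi_a-t_a$. Then (7) becomes

$$x_a=(\xi_a-x_{a-1})_+,\qquad t_a-t_{a-1}=\xi_a-x_a .$$

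For either distribution, this chain reaches $0$ within two steps with probability bounded below, from any state. It is therefore positive recurrent, and

$$t_\ell/\ell\to\mathbb E\xi-\mathbb Ex\quad\text{almost surely},$$

where $x$ has the stationary law.

In the uniform case, a distribution function $F$ on $[0,1]$ is stationary exactly when

$$F(y)=1-\int_0^{1-y}F(u)\,du .$$

Equivalently, $F(1)=1$ and $F'(y)=F(1-y)$. Direct substitution shows that

$$F(y)=\sin y+(\sec1-\tan1)\cos y$$

is such a distribution function. Setting $y=0$ in the integral equation gives $\mathbb Ex=F(0)=\sec1-\tan1$. The limit is $\frac12+\tan1-\sec1=1/v_*$.

In the exponential case, memorylessness shows that $x$ is exponential with some probability $p$, and zero otherwise. Stationarity gives $1-p=p/2$. Hence $\mathbb Ex=2/3$, and the limit is $1/3$. ∎

### A.6 PROOF OF LEMMA 5.2

Let $\ell$ be the length in question, and take $R\ge\ell$.

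*Part 1.* The odd-numbered edges of a random walk are independent uniform pairs. Each stage contains at most a fraction $(2+o(1))/R$ of all pairs. Two of the odd edges therefore share a stage with probability $O(\ell^2P/R)$, which is small for large $R$.

Apply (6) to the odd edges alone. Given the earlier edges, the wait for the next one is less than $x$ stages with probability at most $(2+o(1))x/R$. Outside an event of probability $o(1)$, we can couple these waits to be at least $\lfloor R\xi_a/2\rfloor$, where the $\xi_a$ are independent and uniform on $[0,1]$.

The odd edges are then blocked whenever $\frac12\sum_a\xi_a\ge P+1$. There are at least $4(1+\iota)P$ summands, so the law of large numbers proves part 1.

*Part 2, arbitrary order.* Put $j_{-1}=1$ and

$$\sigma_a=\min\{j\ge j_{a-1}:i_a\in C_j\}.$$

Since $j_{a-2}\le j_{a-1}\le\sigma_{a-1}$, the first read of column $i_{a-1}$ at or after stage $j_{a-1}$ is still at $\sigma_{a-1}$. Hence

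$$j_a=\min\{\sigma_{a-1},\sigma_a\}. \tag{13}$$

The vertex $i_a$ is uniform and independent of the earlier vertices. As long as $j_{a-1}$ is finite,

$$\Pr[\sigma_a-j_{a-1}<x\mid i_0,\dots,i_{a-1}]\le(1+o(1))x/R$$

for every positive integer $x$. Outside an event of probability $o(1)$, we can therefore couple $\sigma_a\ge j_{a-1}+\lfloor R\xi_a\rfloor$ with independent uniform $\xi_a$.

Induction in (7) and (13) gives $j_\ell-1\ge Rt_\ell-\ell$. The walk is thus blocked if $t_\ell\ge P+1$. By Lemma 5.1, this has probability tending to one as $P\to\infty$.

*Part 2, uniform order.* Each stage draws $(1+o(1))n/R$ independent columns. For a fixed column, the indicators of being read in the $r$ stages converge to independent Bernoulli variables with mean $1-e^{-1/R}$. The indicator vectors of two distinct columns are asymptotically independent. By Chebyshev's inequality, the empirical distribution of these vectors converges in probability to the same product law.

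We may therefore compute with the product law, outside a set of seeds of probability $o(1)$. Extend it past stage $r$, which does not affect whether $j_\ell\le r$. Then $\sigma_a-j_{a-1}=\lfloor R\xi_a\rfloor$ with independent exponential $\xi_a$. The preceding argument applies with speed $3$.

*Part 3.* In cyclic order, cut every pass into the same $R$ nearly equal intervals, and continue the order past stage $r$. In the limit, $\sigma_a-j_{a-1}=\lfloor R\xi_a\rfloor$ with independent uniform $\xi_a$. In uniform order, the same equality holds with exponential $\xi_a$.

In both cases, (7) and (13) give $j_\ell-1\le Rt_\ell$. The walk is therefore not blocked if $t_\ell<P$, which has probability tending to one as $P\to\infty$ by Lemma 5.1. Finally, some stage reads two of its columns with probability $O(\ell^2P/R)$, which is small for large $R$. ∎
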